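# The Perturbed 2ν-SVM: A Solution Surface of Polynomial Size for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-sensitive support vector machine (SVM) has two parameters, and its solutions form a piecewise linear surface over the parameter space. Exact parameter selection examines all of the pieces, but there can be exponentially many. We show that a small random perturbation of the hinge loss removes this obstacle. If the two slopes and the corner of each point's loss are perturbed by amounts of order σ, then the entire surface has an expected number of pieces polynomial in the sample size and 1/σ. This holds for every training set and every kernel. The bound involves no dimension, condition number or restriction on the range of C. It extends to any fixed number of cost parameters and to the width of a Gaussian kernel. As a consequence, the parameters of the perturbed 2ν-SVM that exactly optimize a Neyman-Pearson or minimax validation criterion can be found in expected polynomial time.

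## 1 Introduction

When false alarms and misses have different consequences, an SVM needs two parameters: one controls regularization and the other balances the errors. The $2C$-SVM and the $2\nu$-SVM [1] are the standard ways of supplying them. Davenport [2] proved that the two produce the same classifiers, and identified parameter selection as the central practical problem. In practice one searches a grid [3]. The resolution of the grid, and for the $2C$-SVM also its range, must be guessed, and a better classifier may lie between the grid points.

The alternative is to compute every solution. Hastie et al. [4] traced the solution as $C$ varies, and Bach et al. [5] followed lines in the two-parameter space. Later algorithms compute the whole surface [6, 7]. Their running time depends on the number of pieces. Gärtner, Jaggi and Maria [8] showed that even a one-parameter path can have exponentially many. For the related Lasso problem, exact tuning is NP-hard [9].

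We prove that the surface has polynomial expected size after a small random perturbation of the loss. The data and the kernel are left untouched, and the kernel matrix may be singular or arbitrarily ill-conditioned. The latter case matters because Gaussian kernel matrices routinely have extremely small eigenvalues.

This is a smoothed analysis in the sense of Spielman and Teng [10]. The closest earlier result is that of Li and Singer [11]. They bound the length of the Lasso path when noise is added to every entry of a design matrix with at least as many rows as columns, and they suggest the SVM as a further problem. Like them, we divide the parameter space into small parts. Their local estimate relies on the noise to make the matrix well-conditioned, which is not possible here. For linear programs with randomly shifted constraints, [12, 13] bound the length of a path in terms of the geometry of the feasible region.

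All of these results concern one parameter. A bound along lines does not give a bound for a surface, since a planar subdivision into $N$ convex cells can meet every line in only $O(\log N/\log\log N)$ cells [14]. We therefore prove a stronger statement: *all* approximate solutions of one perturbed problem together exhibit at most two active sets on average. This is in the spirit of the isolation lemma [15], and it handles any number of parameters at once. The proof uses Minty's parametrization of monotone relations [16] and a change of variables of Kac-Rice type. To our knowledge, no polynomial bound for the cost-sensitive surface with a general kernel has been published under any perturbation model.

Section 2 reviews cost-sensitive SVMs, and Section 3 introduces the perturbation. Section 4 gives its basic properties. The theorems are stated in Section 5 and proved in Section 7.

## 2 Review of Cost-Sensitive SVMs

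Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be training data with $y_i\in\{+1,-1\}$ and $n\ge2$. Let $k$ be a positive semidefinite kernel with feature map $\Phi$. A pair $(\mathbf w,b)$ classifies by the sign of $\langle\mathbf w,\Phi(\mathbf x)\rangle+b$. We write

$$s_i=y_i(\langle \mathbf w,\Phi(\mathbf x_i)\rangle+b),\qquad G_{ij}=y_iy_jk(\mathbf x_i,\mathbf x_j).$$

For $\gamma\in[0,1]$, point $i$ has cost $c_i=\gamma$ if $y_i=+1$ and $c_i=1-\gamma$ otherwise. With the slack variables eliminated, the two formulations are

$$(P_{2C})\qquad \min_{\mathbf w,b}\ \tfrac12\|\mathbf w\|^2+C\sum_{i=1}^n c_i(1-s_i)_+$$

and

$$(P_{2\nu})\qquad \min_{\mathbf w,b,\ \rho\ge0}\ \tfrac12\|\mathbf w\|^2-\nu\rho+\frac1n\sum_{i=1}^n c_i(\rho-s_i)_+ .$$

The parameters $(\nu_+,\nu_-)$ of [1] are a change of coordinates for $(\nu,\gamma)$. We will also allow an arbitrary cost vector $\mathbf c\in[0,1]^n$, and we call a triple $(k,C,\mathbf c)$ with $C>0$ a *setting*. Unmarked norms are Euclidean norms and operator norms.

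## 3 Perturbed SVMs

Fix $0<\sigma\le\frac12$. Draw $3n$ independent uniform random variables

$$p_i\in[\sigma,2\sigma],\qquad q_i\in[\sigma,2\sigma],\qquad m_i\in[1,1+\sigma].$$

They are drawn once and used for all parameter values. The loss of point $i$ becomes

$$L_i(s,\rho)=(c_i+p_i)(m_i\rho-s)_++q_i(s-m_i\rho)_+=\max_{-q_i\le a\le c_i+p_i}a\,(m_i\rho-s).$$

The perturbed problems are

$$(\tilde P_{2C})\qquad \min_{\mathbf w,b}\ \tfrac12\|\mathbf w\|^2+C\sum_{i=1}^n L_i(s_i,1)$$

and

$$(\tilde P_{2\nu})\qquad \min_{\mathbf w,b,\ \rho\ge0}\ \tfrac12\|\mathbf w\|^2-\nu\rho+\frac1n\sum_{i=1}^n L_i(s_i,\rho).$$

In the dual of the $2C$-SVM, this moves the bounds and the linear term slightly. Karasuyama and Takeuchi [17] use deterministic changes of the same quantities to describe solutions computed to a tolerance. A positive slope on the correct side of the margin also appears in the pinball SVM [18].

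The problem $(\tilde P_{2C})$ is convex and coercive, so it has a solution, and $\mathbf w$ is unique. A pair $(\mathbf w,b)$ is optimal if and only if $\mathbf w=C\sum_i a_iy_i\Phi(\mathbf x_i)$ for a vector $\mathbf a$ such that

$$\mathbf y^T\mathbf a=0,\qquad \mathbf s=CG\mathbf a+b\mathbf y, \tag{1}$$

and each $(a_i,s_i)$ satisfies one of the following conditions:

$$\begin{array}{lll}
\mathsf I\ \text{(inside the margin):}& a_i=c_i+p_i,& s_i\le m_i,\\
\mathsf M\ \text{(on the margin):}& -q_i\le a_i\le c_i+p_i,& s_i=m_i,\\
\mathsf O\ \text{(outside the margin):}& a_i=-q_i,& s_i\ge m_i.
\end{array}\tag{2}$$

These three sets form a staircase in the plane, with *corners* $(c_i+p_i,m_i)$ and $(-q_i,m_i)$.

A *pattern* is a vector $\pi\in\{\mathsf I,\mathsf M,\mathsf O\}^n$. A pair $(\mathbf a,\mathbf s)$ *conforms* to $\pi$ if each $(a_i,s_i)$ satisfies condition $\pi_i$. The pattern *occurs* in a setting if some solution of (1) conforms to it.

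Fix the kernel. Conditions (1) and (2) for a given pattern are linear in $(\mathbf a,\,b/C,\,1/C,\,\gamma)$. The pattern therefore occurs on a convex polygonal set in the $(1/C,\gamma)$ plane, on which $\mathbf w/C$ is affine. These sets are the pieces of the solution surface. We count all of them, including those of lower dimension.

## 4 Properties of the Perturbed SVMs

We first check that the equivalence established in [2, 19] survives the perturbation.

**Proposition 1.** *If $(\mathbf w,b,\rho)$ solves $(\tilde P_{2\nu})$ and $\mathbf w\ne0$, then $\rho>0$ and $(\mathbf w/\rho,b/\rho)$ solves $(\tilde P_{2C})$ with $C=1/(n\rho)$. Conversely, let $(\mathbf w,b)$ solve $(\tilde P_{2C})$ with multipliers $\mathbf a$, and put $\rho=1/(nC)$. Then $(\rho\mathbf w,\rho b,\rho)$ solves $(\tilde P_{2\nu})$ with $\nu=\frac1n\sum_im_ia_i$.*

*Proof.* When $\rho=0$ the objective is at least $\frac12\|\mathbf w\|^2$, while the zero solution has value zero. Thus $\mathbf w\neq0$ forces $\rho>0$. For fixed $\rho>0$, the objective equals $-\nu\rho$ plus $\rho^2$ times the objective of $(\tilde P_{2C})$ at $(\mathbf w/\rho,b/\rho)$. This proves the first claim. For the converse, $(-a_i,m_ia_i)$ is a subgradient of $L_i$ at $(\rho s_i,\rho)$. With these subgradients, the stationarity conditions in $\mathbf w$, $b$ and $\rho$ all hold. □

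It is therefore enough to study $(\tilde P_{2C})$. The next result measures how much the perturbation changes the problem. Let $Q(\mathbf w,b)$ be the objective of $(P_{2C})$ divided by $Cn$.

**Proposition 2.** *If $(\tilde{\mathbf w},\tilde b)$ solves $(\tilde P_{2C})$, then every $(\mathbf w,b)$, with margins $\mathbf s$, satisfies*

$$Q(\tilde{\mathbf w},\tilde b)\le Q(\mathbf w,b)+\sigma\Big(4+\frac2n\sum_{i=1}^n|s_i|\Big).$$

*Proof.* Combine the optimality of $(\tilde{\mathbf w},\tilde b)$ with the inequalities

$$c_i(1-s)_+\le L_i(s,1)\le c_i(1-s)_++\sigma+2\sigma|m_i-s|.\qquad\square$$

The error term involves neither $C$ nor the kernel. It may seem more natural to perturb only the costs and the margins, keeping the flat part of the hinge. This is not enough.

**Proposition 3.** *For each $n\ge4$ there is a training set with the following property. Use the linear kernel, $\gamma=\frac14$ and $\mathbf q=\mathbf 0$. Then for every $\mathbf p\in[0,0.02]^n$ and $\mathbf m\in[1,1.01]^n$, at least $2^{n-3}$ patterns occur as $C$ varies.*

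*Proof.* As in [8, 20], we double the path repeatedly at separated scales. Let point $n$ be negative and located at the origin, and let the other points be positive. Put $\mu_i=m_i+m_n\in[2,2.02]$. Given $\beta_1\in(0,1)$, set $t_2=\beta_1$ and $\beta_2=\mu_2$, and for $3\le i<n$ set

$$\beta_i=(\mu_i-4t_{i-1})_+,\qquad t_i=4t_{i-1}+2\beta_i-\tfrac54\beta_2 .$$

The map $t_{i-1}\mapsto t_i$ exceeds $1$ at $0$ and at $1$, and is negative at $\mu_i/4$. The images of $(0,\mu_i/4)$ and $(\mu_i/4,1)$ therefore both contain $(0,1)$. Working backward, we can choose $\beta_1$ to give the numbers $\mu_i-4t_{i-1}$ any of the $2^{n-3}$ sequences of strict signs.

Each $t_{i-1}$ is a fixed linear combination of $\beta_1,\dots,\beta_{i-1}$. Let $B$ be the unit lower triangular matrix with $(B\boldsymbol\beta)_i=\beta_i$ for $i\le2$ and $(B\boldsymbol\beta)_i=\beta_i+4t_{i-1}$ for $i\ge3$. Then $(B\boldsymbol\beta)_1<\mu_1$, and for each $i\ge2$,

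$$\text{either}\quad \beta_i>0,\ (B\boldsymbol\beta)_i=\mu_i,\qquad\text{or}\quad\beta_i=0,\ (B\boldsymbol\beta)_i>\mu_i .$$

Define a symmetric matrix by $G'_{ij}=B_{ij}\varepsilon^{-j}$ for $j\le i<n$, and let $E=\operatorname{diag}(\varepsilon^i)$. As $\varepsilon\to0$, we have $E^{1/2}G'E^{1/2}\to I$ and $G'E\to B$. For small $\varepsilon$ we may thus take $G'$ as the Gram matrix of the positive points.

Every principal submatrix of $B$ is invertible. Hence the displayed conditions persist with $G'E$ in place of $B$, after a small adjustment of the positive $\beta_i$ with $i\ge2$. Now put

$$C=\frac{\varepsilon\beta_1}{1/4+p_1},\qquad a_i=\frac{\varepsilon^i\beta_i}{C}\ \ (i<n),\qquad a_n=\sum_{i<n}a_i,\qquad b=-m_n .$$

We have $a_1=\frac14+p_1$, $a_i=O(\varepsilon)$ for $1<i<n$, and $0<a_n<\frac34$. Thus (1) and (2) hold, and different sign sequences give different patterns. By compactness of the ranges of $\mathbf p$ and $\mathbf m$, a single $\varepsilon$ works for all of their values. □

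## 5 The Size of the Solution Surface

Let $P=I-\mathbf y\mathbf y^T/n$. To each setting we associate the matrix

$$H=I-P(I+C\,PGP)^{-1}P .$$

Up to the signs of the labels, this is the hat matrix of kernel ridge regression with an intercept. It is symmetric and satisfies $0\preceq H\preceq I$, whatever the kernel and the value of $C$.

If (1) holds, then $P(\mathbf a+\mathbf s)=(I+CPGP)\mathbf a$, and so $\mathbf a=(I-H)(\mathbf a+\mathbf s)$. In other words, the *residual*

$$\mathbf r=(I-H)\mathbf s-H\mathbf a$$

is zero. Throughout, we write

$$R=\frac{7n}{\sigma},\qquad \delta_0=\frac{\sigma^2}{1000\,n^4}.$$

The first theorem shows that a small residual almost determines the pattern. The second converts this into a bound for an arbitrary family of settings. The third is the main result, and the fourth applies it to parameter selection.

**Theorem 1.** *Fix a training set, a setting and $0<\delta\le\delta_0$. Let $N_\delta$ be the number of patterns to which some pair $(\mathbf a,\mathbf s)$ with $\|\mathbf r\|_1\le\delta$ conforms. Then*

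$$\mathbb E\,N_\delta\le1+\delta/\delta_0 .$$

Define the distance between two settings to be

$$\sqrt n\,\big(R\,\|H-H'\|+\|\mathbf c-\mathbf c'\|\big).$$

To allow finite precision, we say that a perturbation has been *rounded* if each $p_i,q_i,m_i$ has been moved within its interval by at most $\delta_0/(4n)$. Thus $O(\log(n/\sigma))$ random bits per variable suffice.

**Theorem 2.** *Suppose that every member of a family of settings is within distance $\delta_0/2$ of one of $\mathcal N$ fixed settings. Then the expected number of patterns that occur anywhere in the family is at most $2\mathcal N$, with or without rounding.*

**Theorem 3.** *There is an absolute constant $A$ such that the following hold for every training set, with or without rounding.*

1. *For every kernel, the expected number of patterns over all $C\in(0,\infty)$ and $\gamma\in[0,1]$ is at most*
$$A\,n^{23/2}\sigma^{-5}.$$
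*By Proposition 1, these patterns account for every nontrivial classifier of the perturbed $2\nu$-SVM.*

2. *Divide the points into $K$ groups, each with its own cost in $[0,1]$. For every kernel, the expected number of patterns over all $C\in(0,\infty)$ and all group costs is at most*
$$A\,n^{13/2}\sigma^{-3}\,(A\,n^5\sigma^{-2})^K .$$

3. *Let $k(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2\tau^2)$ on a Euclidean space of any dimension. The expected number of patterns over all $C\in(0,\infty)$, $\gamma\in[0,1]$ and $\tau\in[\tau_0,\tau_1]$ is at most*
$$A\,n^{18}\sigma^{-8}\,(\log n)\,\big(1+\log(\tau_1/\tau_0)\big).$$

**Theorem 4.** *Suppose that $\sigma$ and the kernel values on a training set and a validation set are rational, and round the perturbation to a rational grid. In expected time polynomial in the input length and $1/\sigma$, one can list every labeling of the validation set produced by a solution of $(\tilde P_{2C})$ for some $C>0$ and $\gamma\in[0,1]$. Each labeling comes with parameters and a solution that produce it.*

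In particular, one can exactly minimize the validation miss rate subject to a bound on the validation false alarm rate. The same holds for the maximum or any weighted sum of the two rates. Proposition 1 gives the corresponding value of $\nu$.

**Remark.** *Since an exact solution exists, $N_\delta\ge1$. Theorem 1 therefore implies that, with probability at least $1-\delta/\delta_0$, every pair satisfying (2) with $\|\mathbf r\|_1\le\delta$ has the pattern of the exact solution. The accuracy needed to identify this pattern does not depend on the conditioning of the kernel matrix.*

**Remark.** *The proof of Theorem 4 shows that a surface with $N$ pieces produces $O(Nn'^3)$ labelings of any $n'$ points. By the Vapnik-Chervonenkis inequality, an error rate estimated from $n'$ independent validation points is accurate to $O(\sqrt{\log(Nn')/n'})$, at any fixed confidence level, for all parameters simultaneously. Searching the entire surface thus has only a logarithmic statistical cost.*

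## 6 Conclusion

After a small random perturbation of the loss, the cost-sensitive SVM has a solution surface of polynomial expected size, and its two parameters can be selected exactly in expected polynomial time. No assumption on the data or the kernel is needed, and no range has to be chosen for $C$.

The results concern the perturbed machine, and Proposition 3 shows that the bound on the number of pieces fails for the ordinary hinge loss. The exponents are large, and we do not claim that they are sharp. For the Gaussian width we bound the number of patterns but give no exact tuning algorithm, because the pieces are no longer polyhedral. Finding the true exponents and such an algorithm are open problems.

## 7 Proof of Theorems

For any pair $(\mathbf a,\mathbf s)$, put $\mathbf z=\mathbf a+\mathbf s$. The definition of the residual is equivalent to

$$\mathbf a=(I-H)\mathbf z-\mathbf r,\qquad \mathbf s=H\mathbf z+\mathbf r. \tag{3}$$

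We begin with three lemmas. They use no property of $H$ other than symmetry and $0\preceq H\preceq I$.

**Lemma 1.** *If $(\mathbf a,\mathbf s)$ conforms to some pattern and $\|\mathbf r\|\le\sigma/4$, then $\|\mathbf z\|_1\le R$.*

*Proof.* Let $S=\sum_i|s_i-m_i|$. Since $|a_i|\le2$ and $m_i\le\frac32$, we have $\|\mathbf z\|\le\|\mathbf z\|_1\le S+\frac72n$. By (2), $a_i(s_i-m_i)\le-\sigma|s_i-m_i|$, and so $\mathbf a^T\mathbf s\le3n-\sigma S$. On the other hand, (3) gives

$$\mathbf a^T\mathbf s=\mathbf z^T(I-H)H\mathbf z+\mathbf r^T(I-2H)\mathbf z-\|\mathbf r\|^2\ge-\|\mathbf r\|\|\mathbf z\|-\|\mathbf r\|^2 .$$

Hence $\sigma S\le3n+\frac\sigma4(S+\frac72n)+\frac{\sigma^2}{16}$. As $\sigma\le\frac12$, this gives $S\le5n/\sigma$ and $\|\mathbf z\|_1\le7n/\sigma$. □

For sets $U,V\subseteq\{1,\dots,n\}$ of equal size, form an $n\times n$ matrix from the rows of $H$ indexed by $U$ and the rows of $I-H$ indexed by the complement of $V$. Let $D(U,V)$ be the absolute value of its determinant, and write $D_U=D(U,U)$.

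**Lemma 2.** *We have $D(U,V)\le\sqrt{D_UD_V}$. If $U=V$ and the rows are placed in the order of their indices, then the determinant itself is nonnegative.*

*Proof.* By continuity we may assume $H\prec I$. The matrix $W=H(I-H)^{-1}$ is then symmetric and positive semidefinite. Factoring out $I-H$ on the right shows that the determinant is $\pm\det(I-H)\det W_{U,V}$, with the plus sign in the ordered case $U=V$. The Cauchy-Binet formula for $W=W^{1/2}W^{1/2}$ and the Cauchy-Schwarz inequality give $(\det W_{U,V})^2\le\det W_{U,U}\det W_{V,V}$. □

The next lemma bounds a sum of $2^n$ integrals by a single volume.

**Lemma 3.** *Let $\psi_1,\dots,\psi_n:\mathbb R^2\to\mathbb R$ be continuous, strictly increasing in each argument, and polynomial on each cell of a finite rectangular grid. Suppose that on the strip $|a+s|\le R$ each takes values in an interval of length $\ell$. Fix $\mathbf r$, and let $(a_i,s_i)$ depend on $\mathbf z$ through (3). Then*

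$$\int_{[-R,R]^n}\ \sum_U D_U\prod_{i\in U}\partial_s\psi_i(a_i,s_i)\prod_{i\notin U}\partial_a\psi_i(a_i,s_i)\ d\mathbf z\le\ell^n .$$

*Proof.* Let $\Psi(\mathbf z)=(\psi_i(a_i,s_i))_{i=1}^n$. We first show that $\Psi$ is injective. Suppose that $\Psi(\mathbf z)=\Psi(\mathbf z')$. By strict monotonicity, for each $i$ either $(a_i,s_i)=(a_i',s_i')$ or $(a_i-a_i')(s_i-s_i')<0$. However,

$$\sum_i(a_i-a_i')(s_i-s_i')=(\mathbf z-\mathbf z')^T(I-H)H(\mathbf z-\mathbf z')\ge0 .$$

The first alternative must therefore hold for all $i$, and $\mathbf z=\mathbf z'$.

Row $i$ of the Jacobian matrix of $\Psi$ is $(\partial_s\psi_i)H_i+(\partial_a\psi_i)(I-H)_i$, where the subscript denotes a row. By multilinearity and Lemma 2, its determinant is the integrand, which is nonnegative. The integral is therefore the volume of $\Psi([-R,R]^n)$, and this is at most $\ell^n$.

The values assigned to the derivatives where they fail to exist do not matter. Either $s_i$ avoids the grid values for almost every $\mathbf z$, or $H_i=0$. In the second case every term containing $\partial_s\psi_i$ has $D_U=0$. The same argument applies to $a_i$. □

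### Proof of Theorem 1

*Step 1: a witness for each pattern.* Suppose that $\pi$ is counted by $N_\delta$, and choose a closed orthant containing a corresponding residual. For each $i$, condition $\pi_i$ fixes one of $a_i,s_i$ and confines the other to a segment or a half-line. Treat these $n$ unfixed coordinates and the $n$ entries of $\mathbf r$ as variables. Minimize $\|\mathbf r\|_1$ over the orthant, subject to these bounds and the $n$ equations defining $\mathbf r$.

This is a feasible linear program whose objective is bounded below. Every variable has a finite bound, so the minimum is attained at a vertex. At a vertex, at least $n$ variables are at a bound. Select exactly $n$ of them. We obtain sets $J,T\subseteq\{1,\dots,n\}$ of a common size $t$, and a pair conforming to $\pi$, such that

- $(a_i,s_i)$ is a corner for each $i\in J$;
- $r_i=0$ for each $i\notin T$;
- $\|\mathbf r\|_1\le\delta$, and hence $\mathbf z\in[-R,R]^n$ by Lemma 1.

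We call this a *witness*. Its *type* consists of $\pi$, $J$, $T$ and the choice of corners. Then $\mathbb EN_\delta$ is at most the sum, over all types, of the probability that a witness of that type exists.

*Step 2: the probability of a witness.* Fix a type, and let $F=\{i\notin J:\pi_i=\mathsf M\}$. The type requires $s_i=m_i$ for $i\in F\cup J$. For $i\notin F$, it requires $a_i$ to equal a specified one of $c_i+p_i$ and $-q_i$. Thus the linear map

$$\Lambda:(\mathbf z,\mathbf r_T)\mapsto\big((s_i)_{i\in F\cup J},\ (a_i)_{i\notin F}\big)$$

of $\mathbb R^{n+t}$ defined by (3) must take a value consisting of $n+t$ independent random variables with densities. The map depends on the type only through $F$, $J$ and $T$.

If $\Lambda$ is singular, the probability is zero. Otherwise these random variables determine $(\mathbf z,\mathbf r_T)$. The remaining inequalities in (2) involve the other perturbation variables, which are independent. We condition on the value of $\Lambda$ and change variables to $(\mathbf z,\mathbf r_T)$.

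Let $X_i(a)$, $Y(a)$ and $Z(s)$ be the distribution functions of $c_i+p_i$, $-q_i$ and $m_i$. Their densities $X_i',Y',Z'$ take only the values $0$ and $1/\sigma$, and $X_i'$ and $Y'$ have disjoint supports. Define

$$u_i=X_i'(1-Z)+Y'Z,\qquad v_i=(Y-X_i)Z',\qquad g_i=2(X_i'+Y')Z',$$

all evaluated at $(a_i,s_i)$. An index outside $J$ contributes the factor $X_i'(1-Z)$ in state $\mathsf I$, the factor $Y'Z$ in state $\mathsf O$, and the factor $v_i$ in state $\mathsf M$. An index in $J$ contributes $X_i'Z'$ or $Y'Z'$ according to its corner, and each corner belongs to two states. The total probability over all types with given $J$ and $T$ is therefore at most

$$\int_{\|\mathbf r_T\|_1\le\delta}\ \int_{[-R,R]^n}\ \sum_{F:\,F\cap J=\emptyset}|\det\Lambda|\ \prod_{i\in J}g_i\prod_{i\in F}v_i\prod_{i\notin F\cup J}u_i\ \ d\mathbf z\,d\mathbf r_T . \tag{4}$$

Observe that $u_i=\partial_a\psi_i$ and $v_i=\partial_s\psi_i$, where

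$$\psi_i=X_i(1-Z)+YZ .$$

This function takes values in $[0,1]$, and it is nondecreasing in each argument because $X_i\le Y$. When $t=0$, we apply Lemma 3 to $\psi_i+\varepsilon(a+s)$ and let $\varepsilon\to0$. This shows that (4) is at most $1$ in that case.

*Step 3: comparison functions.* For $t\ge1$ we need derivatives that are bounded away from zero. Let

$$\bar\psi_i=\psi_i+\frac1{4n}\Big(X_i+Y+Z+\frac{a+s}{2R}\Big).$$

Its partial derivatives are

$$\bar u_i=u_i+\frac1{4n}\Big(X_i'+Y'+\frac1{2R}\Big),\qquad \bar v_i=v_i+\frac1{4n}\Big(Z'+\frac1{2R}\Big).$$

Put $\omega_U=\prod_{i\in U}\bar v_i\prod_{i\notin U}\bar u_i$. Lemma 3 applies with $\ell=1+1/n$, and so for every $\mathbf r$,

$$\int_{[-R,R]^n}\sum_UD_U\,\omega_U\,d\mathbf z\le3 . \tag{5}$$

Let $\kappa=8n/\sigma$. Wherever $g_i\ne0$, we have $g_i=2/\sigma^2$ and $\bar u_i,\bar v_i\ge1/(4n\sigma)$. Everywhere, $u_i,v_i\le1/\sigma$ and $\bar u_i,\bar v_i\ge\sigma/(56n^2)$. Together with $u_i\le\bar u_i$ and $v_i\le\bar v_i$, these bounds give

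$$g_i\le\kappa\min(\bar u_i,\bar v_i),\qquad \max(u_i,v_i)\le\kappa\sqrt{\bar u_i\bar v_i}. \tag{6}$$

*Step 4: the determinant.* The matrix of $\Lambda$ has an $s$-row for each $i\in F\cup J$ and an $a$-row for each $i\notin F$. The column belonging to $r_j$ has entries $\pm1$ in the one or two rows with index $j$, and zeros elsewhere.

Expand the determinant along these $t$ columns. Each nonzero term deletes exactly one row with index $j$ for every $j\in T$. Its absolute value is $D(U,V)$, where $U$ is the set of indices that still have an $s$-row, and $V$ is the set of indices left without an $a$-row.

We compare the product in (4) with $\sqrt{\omega_U\omega_V}$ one index at a time. There are three cases.

1. If $i\notin J\cup T$, then $i$ lies in both $U$ and $V$ when $i\in F$, and in neither otherwise. We use $v_i\le\bar v_i$ or $u_i\le\bar u_i$.
2. If $i\in T\setminus J$, then $i\in V\setminus U$, and its factor in $\sqrt{\omega_U\omega_V}$ is $\sqrt{\bar u_i\bar v_i}$. We use the second inequality in (6).
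3. If $i\in J$, its factor is at least $\min(\bar u_i,\bar v_i)$. We use the first inequality in (6).

At most $2t$ indices fall under the last two cases. By Lemma 2, each term of the expansion contributes at most

$$\kappa^{2t}\sqrt{D_U\omega_U\,D_V\omega_V}\le\tfrac12\kappa^{2t}\,(D_U\omega_U+D_V\omega_V)$$

to the integrand of (4).

Each of the sets $U$ and $V$ determines $F\setminus T$ and the rows deleted on $J\cap T$. Only $F\cap T$ is left undetermined. Hence a given set arises at most $2^t$ times as $U$, and at most $2^t$ times as $V$. The integrand of (4) is thus at most $(2\kappa^2)^t\sum_UD_U\omega_U$.

*Step 5: summation.* The set $\{\|\mathbf r_T\|_1\le\delta\}$ has volume $(2\delta)^t/t!$, and there are at most $n^{2t}$ pairs $(J,T)$ of size $t$. By (5),

$$\mathbb EN_\delta\le1+3\sum_{t\ge1}\frac{x^t}{t!},\qquad x=4n^2\kappa^2\delta=0.256\,\frac{\delta}{\delta_0}.$$

Since $e^x-1\le1.2x$ for $0\le x\le0.256$, the right side is at most $1+\delta/\delta_0$. □

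### Proof of Theorem 2

Let $\varepsilon=\delta_0/(4n)$. Suppose that $\pi$ occurs in a member of the family with matrix $H'$, costs $\mathbf c'$ and solution $(\mathbf a',\mathbf s')$. The perturbation may have been rounded to $(\mathbf p',\mathbf q',\mathbf m')$. Let $H$ and $\mathbf c$ belong to one of the fixed settings within distance $\delta_0/2$.

Put $s_i=s_i'+m_i-m_i'$. In states $\mathsf I$ and $\mathsf O$, let $a_i$ be the appropriate endpoint of $[-q_i,c_i+p_i]$. In state $\mathsf M$, let it be the point of this interval nearest to $a_i'$. Then $(\mathbf a,\mathbf s)$ conforms to $\pi$ for the fixed setting and the unrounded perturbation. Moreover,

$$|s_i-s_i'|\le\varepsilon,\qquad|a_i-a_i'|\le|c_i-c_i'|+\varepsilon .$$

Since $\mathbf s'=H'\mathbf z'$, the residual of $(\mathbf a,\mathbf s)$ is

$$\mathbf r=(H'-H)\mathbf z'+(I-H)(\mathbf s-\mathbf s')-H(\mathbf a-\mathbf a').$$

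Lemma 1 gives $\|\mathbf z'\|\le R$, and therefore

$$\|\mathbf r\|_1\le\sqrt n\,\big(R\|H-H'\|+\|\mathbf c-\mathbf c'\|\big)+2n\varepsilon\le\delta_0 .$$

Thus every pattern that occurs in the family is counted by $N_{\delta_0}$ for one of the fixed settings. By Theorem 1, each of these $\mathcal N$ counts has expectation at most $2$. □

### Proof of Theorem 3

For the Gaussian kernel we need one more lemma. It relies on the Turán-Nazarov inequality [21], which states the following. There is an absolute constant $A_0\ge1$ such that, if $f(t)=\sum_{j=1}^n\alpha_je^{\mathrm i\xi_jt}$ with real $\xi_j$, and $E$ is a subset of positive measure of a bounded interval $I$, then

$$\sup_I|f|\le\big(A_0|I|/|E|\big)^{n-1}\sup_E|f| .$$

**Lemma 4.** *There is an absolute constant $A_1$ such that, for the Gaussian kernel, any training set and any $C>0$,*

$$\|H(C,\tau)-H(C,\tau')\|\le A_1\,n\log n\cdot|\log(\tau/\tau')| .$$

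*Proof.* Only the distances between the training points matter, so we may assume that they lie in $\mathbb R^n$. Fix $\boldsymbol\alpha\in\mathbb R^n$, and let $h(\boldsymbol\xi)=\sum_j\alpha_jy_je^{\mathrm i\langle\boldsymbol\xi,\mathbf x_j\rangle}$. For a standard Gaussian vector $\boldsymbol\xi$,

$$\phi(\tau):=\boldsymbol\alpha^TG_\tau\boldsymbol\alpha=\mathbb E\,|h(\boldsymbol\xi/\tau)|^2 .$$

Differentiating the density of $\boldsymbol\xi/\tau$ gives

$$\tau\phi'(\tau)=\mathbb E\big[(n-\|\boldsymbol\xi\|^2)\,|h(\boldsymbol\xi/\tau)|^2\big].\tag{7}$$

We pass to polar coordinates. Fix a unit vector $\boldsymbol\theta$, and put

$$f(t)=h(t\boldsymbol\theta/\tau),\qquad \varpi(t)=t^{n-1}e^{-t^2/2},\qquad B=\int_1^2|f|^2 .$$

By Markov's inequality, $|f|^2\le2B$ on a subset of $[1,2]$ of measure at least $\frac12$. The Turán-Nazarov inequality then gives $|f(t)|^2\le2B(2A_0t)^{2n}$ for $t\ge2$. Also $B\le e^2\int_0^\infty|f|^2\varpi$. Hence, for any $t_0\ge2$,

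$$\int_0^\infty t^2|f|^2\varpi\le\Big(t_0^2+2e^2\int_{t_0}^\infty(2A_0t)^{2n}\,t^{n+1}e^{-t^2/2}\,dt\Big)\int_0^\infty|f|^2\varpi .$$

If $t_0^2$ is a sufficiently large absolute multiple of $n\log n$, the integral in parentheses is at most $1$. Integrating over $\boldsymbol\theta$ and using (7), we obtain $|\tau\phi'(\tau)|\le A_1n\log n\cdot\phi(\tau)$. Consequently

$$e^{-\varepsilon}G_\tau\preceq G_{\tau'}\preceq e^{\varepsilon}G_\tau,\qquad\varepsilon=A_1n\log n\cdot|\log(\tau/\tau')| .$$

Matrix inversion reverses the positive definite order, so

$$H(Ce^{-\varepsilon},\tau)\preceq H(C,\tau')\preceq H(Ce^{\varepsilon},\tau).$$

For a fixed kernel, $H$ has eigenvalue $1$ on $\mathbf y$. On $\mathbf y^\perp$ it has the eigenvectors of $PGP$, and an eigenvalue $\lambda$ of $PGP$ becomes $C\lambda/(1+C\lambda)$. The derivative of this quantity with respect to $\log C$ lies in $[0,\frac14]$. Both outer matrices are therefore within $\varepsilon/4$ of $H(C,\tau)$, and so is the middle one. □

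We now construct the covers required by Theorem 2. Let

$$\eta=\frac{\delta_0}{6\sqrt n\,R},\qquad\text{so that}\qquad 1/\eta=O(n^{11/2}\sigma^{-3}).$$

For a fixed kernel, $H$ is nondecreasing in $C$ in the positive semidefinite order. Hence

$$\|H(C)-H(C')\|\le|\operatorname{tr}H(C)-\operatorname{tr}H(C')| .$$

The trace lies in $[0,n]$. Divide this interval into parts of length at most $\eta$, and choose one value of $C$ for each part that the trace meets. This gives $O(n^{13/2}\sigma^{-3})$ values, and every $H(C)$ with $0<C<\infty$ is within $\eta$ of the matrix for one of them.

For $\gamma$, or for each group cost, we use a grid of spacing at most $\delta_0/(6n)$. It has $O(n^5\sigma^{-2})$ points. Moving to the nearest grid point changes $\mathbf c$ by at most $\delta_0/(6\sqrt n)$.

For the Gaussian width, Lemma 4 shows that a grid in $\log\tau$ with

$$O\big(1+n^{13/2}\sigma^{-3}\log n\cdot\log(\tau_1/\tau_0)\big)$$

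points approximates $H$ to within $\eta$, uniformly in $C$. We then choose the values of $C$ separately for each width in the grid.

Each of these three approximations contributes at most $\delta_0/6$ to the distance between settings. Multiplying the relevant grid sizes and applying Theorem 2 proves all three parts. □

### Proof of Theorem 4

Use the variables $\lambda=1/C$ and $\beta=b/C$. For a pattern $\pi$, let $S_\pi$ be the set of all $(\mathbf a,\beta,\lambda,\gamma)$ with $\lambda>0$ and $\gamma\in[0,1]$ that satisfy (1) and conform to $\pi$. Comparing $s_i$ with $m_i$ is the same as comparing $(G\mathbf a+\beta\mathbf y)_i$ with $\lambda m_i$. Thus $S_\pi$ is described by a rational linear system, and a linear program decides whether it is empty.

The union $S$ of these sets is connected. Indeed, its fiber over $(\lambda,\gamma)$ is the product of the set of optimal multipliers and the set of optimal values of $\beta$. It is therefore nonempty and convex. The set $S$ is closed in $\{\lambda>0\}$, and by Lemma 1 it is bounded over compact sets of parameters. The projection onto the connected parameter space is thus a proper surjection with connected fibers, which proves the claim.

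The finitely many nonempty sets $S_\pi$ are closed in $S$, so their intersection graph is connected. If a point lies in both $S_\pi$ and $S_{\pi'}$, it conforms to every pattern that agrees with $\pi$ or $\pi'$ in each coordinate. It follows that any two occurring patterns are joined by a chain of occurring patterns in which one coordinate changes at a time.

We obtain one occurring pattern by solving $(\tilde P_{2C})$ and its dual for $C=1$ and $\gamma=\frac12$. These are rational convex quadratic programs, so this takes polynomial time [22]. We then test the $2n$ neighbors of each pattern found. If $N$ patterns occur, this lists all of them using at most $2nN$ linear programs.

It remains to list the labelings of the $n'$ validation points on each $S_\pi$. The decision value at $\mathbf x'$ has the sign of the linear function

$$\sum_ia_iy_ik(\mathbf x_i,\mathbf x')+\beta=\langle\lambda\mathbf w,\Phi(\mathbf x')\rangle+\beta .$$

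The image of $S_\pi$ under the linear map to $(\lambda\mathbf w,\beta,\lambda,\gamma)$ is convex. It projects injectively onto the last three coordinates, because $\mathbf w$ is unique, and so it has dimension at most three. On such a set, $n'$ affine functions produce $O(n'^3)$ sign vectors, counting zero as a sign.

We list these vectors by adding one validation point at a time and testing each possible sign with a linear program. This takes $O(n'^4)$ programs per pattern, and it returns a feasible point for each sign vector. All of the programs have polynomial size, and $\mathbb EN\le A\,n^{23/2}\sigma^{-5}$ by Theorem 3. □
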